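\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Tail Bounds and the Effective Dimension\\ in Gaussian Smoothing of Quantized Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a possibly discontinuous model vary by at most $\eps_2$ within distance $\eps_1$ of each point of an operating region. Salishev, Makarov and Granichin bounded its distance from its Gaussian average of variance $s$ when $\gamma^2:=\eps_1^2/s\ge d-1$. We extend their theorem to evaluation points with a Gaussian spread $\tau\ge0$; their setting is $\tau=0$. With no further assumption on the model, $d$ is replaced by $a^2=ds/(s+4\tau^2)$, and the $d$-dimensional tail by the scalar normal tail $\Phi(a-\gamma)$. We determine the worst-case probability of an output disturbance within a factor $3$ for all parameter values, and exactly for $\tau=0$ and in the limit $s/\tau^2\to0$. In that limit we also obtain the optimal bound on the mean smoothing error, including its leading constant as $\gamma\to\infty$.
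\end{abstract}

\section{Introduction}

A quantized network used in a controller or an estimator computes a discontinuous function $f$. To apply tools that need derivatives, one replaces $f$ by its Gaussian average $g(x,s)=\E f(x+\xi)$, $\xi\sim\mathcal N(0,sI)$. One must then know how far $g$ is from $f$, and how often the noise changes the output substantially.

\citet{SMG} address this under bounded local oscillation. Suppose that $|f|\le C$ and that $f$ stays within $\eps_2$ of $f(x)$ on the ball $B(x,\eps_1)\subset\R^d$. Their main theorem states that, for $d\ge3$ and $\gamma^2=\eps_1^2/s\ge d-1$,
\begin{equation}\label{eq:old}
|f(x)-g(x,s)|\le\eps_2+2C\,
\frac{\gamma^de^{-\gamma^2/2}}{2^{d/2-1}\Gamma(d/2)(\gamma^2-d+2)}.
\end{equation}
The fraction majorizes $\P(|\xi|\ge\eps_1)$, so the entire noise vector has to fit in the ball. This is restrictive when $d$ counts the inputs or weights of a network. At a single point it cannot be avoided, because $f$ may jump in every direction just outside the ball. We show that no function can behave in this way at most points of a region, and we quantify the gain sharply.

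Several earlier results are related. For Lipschitz functions, the standard smoothing error is also proportional to $\sqrt{ds}$ \citep{NS}. Classifiers are known to tolerate random noise about $\sqrt d$ times longer than their margin when the decision boundary is flat or has small curvature \citep{FMF,FFF}. Quantized networks need not have such boundaries. For Gaussian data, \citet{LMV} use a dimension-free smoothing estimate that is linear in the noise level and assumes a bound on the boundary volume at all scales.

The closest precedent for removing the dimension by integrating over $x$ is the Davies--Gaffney inequality \citep{Davies}. For sets $A,B$ at distance $\eps_1$, it gives $\int_A\P(x+\xi\in B)\,dx\le\sqrt{|A||B|}\,e^{-\gamma^2/2}$. The decomposition of \citet{LZ} gives the same exponent for Lipschitz functions of a stationary reversible diffusion. Our bounds concern all level sets of a discontinuous function at once, under a localized starting law, and identify the tail itself as well as its exponent. The proofs use the spherical isodiametric inequality and adapt the Gaussian rotation method of Maurey and Pisier \citep{Pisier}. The crossing estimates are positive-distance analogues of the bound of heat flow by perimeter due to \citet{Ledoux}.

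The contributions are as follows.
\begin{itemize}
\item For an evaluation point with Gaussian spread $\tau$, the Euclidean norm is the worst model up to a factor $3$, for all $d,s,\tau,\eps_1$. The probability of a disturbance of either given sign is at most $\Phi(a-\gamma)$ once $\gamma\ge a=\sqrt{ds/(s+4\tau^2)}$, and this value is attained as $s/\tau^2\to0$ (Theorem~\ref{thm:main}).
\item At $\tau=0$ we recover \eqref{eq:old} in its optimal form. For $\tau\ge\sqrt{ds}$, the root-mean-square length of the noise, we have $a\le1/2$, and the bound on $|f-g|$ no longer involves $d$ (Corollary~\ref{cor:error}).
\item We find the asymptotically optimal coefficient of $2C$ in the mean error (Theorem~\ref{thm:mean}). The same method treats uniform rounding noise in networks of any depth, without a central limit approximation (Theorem~\ref{thm:noise}).
\end{itemize}

\section{Model}

Let $D\subset\R^d$, $d\ge1$, be bounded and open. A \emph{model} is a Borel function $f:D\to[-C,C]$, extended by zero. We write $|\cdot|$ for the Euclidean norm of a vector and for the volume of a set. Balls are open.

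\begin{defn}[cf.\ \citealp{SMG}]
Let $\eps_1>0$ and $0\le\eps_2\le2C$, and let $E\subset D$ be Borel. The pair $(f,E)$ is \emph{admissible} if, for every $x\in E$, we have $B(x,\eps_1)\subset D$ and
\[
|f(y)-f(x)|\le\eps_2\qquad\text{for all }y\in B(x,\eps_1).
\]
\end{defn}

This is the hypothesis of \eqref{eq:old}, with a non-strict inequality, at each point of $E$. The set $E$ is otherwise arbitrary.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Let $N$ be a standard normal variable, and let $\chi_d$ be the length of an independent standard normal vector in $\R^d$. For $s>0$ and $\tau\ge0$, take independent $X\sim\mathcal N(0,\tau^2I)$ and $\xi\sim\mathcal N(0,sI)$, and put
\[
Y=X+\xi,\qquad \gamma=\frac{\eps_1}{\sqrt s},\qquad
\alpha=\frac{s}{s+4\tau^2},\qquad a=\sqrt{\alpha d}.
\]
The probabilities of an upward and a downward \emph{disturbance} at $x$ are
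\[
q_\pm(x)=\P\bigl(\pm(f(x+\xi)-f(x))>\eps_2\bigr).
\]
Splitting the expectation that defines $g$ according to these events gives
\begin{equation}\label{eq:split}
\pm\bigl(g(x,s)-f(x)\bigr)\le\eps_2+(2C-\eps_2)\,q_\pm(x).
\end{equation}
We study the two worst-case quantities
\[
P_*=\sup\E\bigl[\one_E(X)q_+(X)\bigr],\qquad
K_*=\sup\frac1{2C}\E\bigl[\one_E(X)\bigl(|f(X)-g(X,s)|-\eps_2\bigr)_+\bigr].
\]
Here $d,s,\tau,\eps_1$ are fixed, and the suprema run over $D$, $C>0$, $\eps_2$ and admissible $(f,E)$. Replacing $f$ by $-f$ shows that $P_*$ also bounds the mean of $\one_Eq_-$. By translation and conditioning, upper bounds on $P_*$ and $K_*$ apply to every evaluation point $X_0+X$ with $X_0$ independent of $(X,\xi)$.

The first lemma is the source of the improvement. Disturbances that \emph{start} at one point can have arbitrary directions, but disturbances that \emph{pass through} one point cannot. Let $\sigma$ be the uniform probability measure on $S^{d-1}$.

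\begin{lem}[Disturbances through a point]\label{lem:pencil}
Let $(f,E)$ be admissible with $\eps_1=2k$, where $0<k<1$. Fix $u\in\R^d$ and $0\le w<k$. For $\theta\in S^{d-1}$ put
\begin{equation}\label{eq:xy}
x=u-(1-w)\theta,\qquad y=u+(1+w)\theta.
\end{equation}
Let $S$ be the set of $\theta$ for which $x\in E$ and $f(y)>f(x)+\eps_2$, and let $c=\sqrt{(k^2-w^2)/(1-w^2)}$. Then, for every unit vector $e$ and every nondecreasing $F:[-1,1]\to[0,\infty)$,
\[
\int_SF(\theta\cdot e)\,d\sigma\le\int_{\theta\cdot e\ge c}F(\theta\cdot e)\,d\sigma.
\]
\end{lem}

\begin{proof}
Take $\theta,\theta'\in S$, with endpoints $x,y$ and $x',y'$. Then
\[
|y-x'|^2=|y'-x|^2=2(1+w^2)+2(1-w^2)\,\theta\cdot\theta'.
\]
If these two distances were less than $\eps_1$, admissibility at $x'$ and $x$ would give
\[
f(y)\le f(x')+\eps_2<f(y')\le f(x)+\eps_2<f(y),
\]
which is impossible. Hence $\theta\cdot\theta'\ge2c^2-1$, so $S$ has geodesic diameter at most $2\arccos c<\pi$.

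The spherical isodiametric inequality says that a measurable set of diameter at most $2\psi<\pi$ has measure at most that of a cap of radius $\psi$; see \citet[Theorem~1.2 of the arXiv version]{BS}. (On $S^0$ and $S^1$ it is elementary.) Thus $\sigma(S)\le\sigma(H)$ for $H=\{\theta\cdot e\ge c\}$, and
\[
\int_SF\,d\sigma-\int_HF\,d\sigma\le F(c)\bigl(\sigma(S\setminus H)-\sigma(H\setminus S)\bigr)\le0.\qedhere
\]
\end{proof}

The next two lemmas will be used for mean errors.

\begin{lem}[Level decomposition]\label{lem:levels}
For admissible $(f,E)$ there are Lipschitz functions $h_\lambda^\pm:\R^d\to[0,1]$, $\lambda\in[-C,C]$, such that for all $x,y$
\begin{equation}\label{eq:levels}
\one_E(x)\bigl(|f(y)-f(x)|-\eps_2\bigr)_+
\le\sum_\pm\int_{-C}^C\one\{h_\lambda^\pm(x)=0,\ h_\lambda^\pm(y)=1\}\,d\lambda.
\end{equation}
Their Lipschitz constants are at most $1/\eps_1$. For each $\lambda$, the sets $\{\nabla h^+_\lambda\ne0\}$ and $\{\nabla h^-_\lambda\ne0\}$ are disjoint subsets of $D$, up to null sets.
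\end{lem}

\begin{proof}
Put $A_\lambda^+=\{x\in E:f(x)+\eps_2<\lambda\}$ and $A_\lambda^-=\{x\in E:f(x)-\eps_2>\lambda\}$. Let
\[
h_\lambda^\pm=\min\{1,\operatorname{dist}(\cdot,A_\lambda^\pm)/\eps_1\},
\]
with value $1$ if the set is empty. By admissibility,
\[
\{h_\lambda^+<1\}\subset D\cap\{f<\lambda\},\qquad
\{h_\lambda^-<1\}\subset D\cap\{f>\lambda\}.
\]
This proves the assertion about gradients. If $x\in E$ and $f(x)+\eps_2<\lambda\le f(y)$, then $h_\lambda^+(x)=0$ and $h_\lambda^+(y)=1$. Such $\lambda$ fill a subinterval of $[-C,C]$ of length $(f(y)-f(x)-\eps_2)_+$. The other sign is symmetric.
\end{proof}

\begin{lem}[Crossings]\label{lem:cross}
Let $H:\R\to[0,1]$ be locally Lipschitz, let $\omega\ge0$ be continuous, and put $\omega^*(t)=\max_{[t-1,t]}\omega$. Then
\[
\int\omega(t)\,\one\{H(t)=0,\ H(t+1)=1\}\,dt\le\int\omega^*(t)\,(H'(t)-1)_+\,dt.
\]
\end{lem}

\begin{proof}
Call a component $(t_0,t_1)$ of the open set $\{0<H<1\}$ an \emph{ascent} if it is bounded, $H(t_0)=0$ and $H(t_1)=1$. If $H(t)=0$ and $H(t+1)=1$, then $[t,t+1]$ contains an ascent, and $t$ lies in the corresponding interval $J=[t_1-1,t_0]$. A nonempty $J$ has length $\int_{t_0}^{t_1}(H'-1)$, and $J\subset[v-1,v]$ for every $v\in(t_0,t_1)$. Therefore
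\[
\int_J\omega\le\int_{t_0}^{t_1}\omega^*(v)(H'(v)-1)_+\,dv.
\]
Summing over the ascents, which are disjoint, completes the proof.
\end{proof}

\section{Main Result}

By the \emph{small-noise limit} we mean any sequence of parameters along which $\gamma$ is fixed, $s/\tau^2\to0$ and $a\to a_0\in[0,\infty)$. The dimension may vary along the sequence.

\begin{thm}\label{thm:main}
Let $d\ge1$, $s>0$, $\tau\ge0$, $\eps_1>0$, and put $p=\P(|Y|-|X|\ge\eps_1)$.
\begin{enumerate}
\item[(i)] We have
\begin{equation}\label{eq:mid}
P_*\le\P\bigl(\sqrt\alpha\,\chi_d+\sqrt{1-\alpha}\,N\ge\gamma\bigr)\le\P(\chi_d\ge\gamma).
\end{equation}
If $\gamma\ge a$, then $P_*\le\Phi(a-\gamma)$.
\item[(ii)] We have
\begin{equation}\label{eq:three}
p\le P_*\le
\E\Bigl[\Bigl(1+\frac{2\eps_1|\xi|}{(|X|+|Y|)^2}\Bigr)\one\{|Y|-|X|\ge\eps_1\}\Bigr]\le3p.
\end{equation}
\item[(iii)] If $\tau=0$, then $P_*=\P(\chi_d\ge\gamma)$. In the small-noise limit, $P_*\to\Phi(a_0-\gamma)$.
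\end{enumerate}
\end{thm}

\begin{proof}
\emph{Step 1: lower bound and reductions.}
Take $f(x)=\eps_2|x|/\eps_1$ with $\eps_2>0$ on $D=B(0,L)$, and let $E=B(0,L-\eps_1)$ and $C=L\eps_2/\eps_1$. This pair is admissible. Since $|Y|-|X|$ has no atoms, letting $L\to\infty$ gives $P_*\ge p$. The last inequality in \eqref{eq:three} holds because $\eps_1\le|\xi|\le|X|+|Y|$ on the event in question.

A disturbance at a point of $E$ requires $|\xi|\ge\eps_1$. For $\tau=0$ this gives $P_*=p=\P(\chi_d\ge\gamma)$, and both \eqref{eq:mid} and \eqref{eq:three} follow.

Now let $\tau>0$. Fix an admissible pair and condition on $|\xi|=\ell$. Only $\ell>\eps_1$ matters. Rescale space so that $\ell=2$ and $\eps_1=2k$ with $k<1$. Then $\xi=2\theta$, where $\theta$ has law $\sigma$, and $X$ has a density $\rho$ that is a nonincreasing function of $|x|$. We have to bound
\[
\mathcal I=\iint\one\{x\in E,\ f(x+2\theta)>f(x)+\eps_2\}\,\rho(x)\,dx\,d\sigma(\theta).
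\]
For the points \eqref{eq:xy}, with $R=|u|>0$ and $z=\theta\cdot u/R$, we have
\begin{equation}\label{eq:norms}
|x|^2=R^2-2R(1-w)z+(1-w)^2,\qquad |y|^2=R^2+2R(1+w)z+(1+w)^2.
\end{equation}
For fixed $u$ and $w$, the value $\rho(x)$ is therefore a nondecreasing function of $z$. Lemma~\ref{lem:pencil} applies to it with $e=u/R$.

\emph{Step 2: the midpoint.}
Substitute $x=u-\theta$, apply Lemma~\ref{lem:pencil} with $w=0$ for each $u$, and substitute back. After integration over $\ell$, in the original units, this gives
\[
P_*\le\P\bigl(\xi\cdot M/|M|\ge\eps_1\bigr)\le\P(|\xi|\ge\eps_1),\qquad M=X+\xi/2.
\]
Here $M\sim\mathcal N(0,\frac{s}{4\alpha}I)$. A covariance computation shows that $\xi-2\alpha M$ is independent of $M$ and has law $\mathcal N(0,(1-\alpha)sI)$. Hence $\xi\cdot M/|M|$ has the law of $\sqrt s\,Z$, where $Z=\sqrt\alpha\,\chi_d+\sqrt{1-\alpha}\,N$. This proves \eqref{eq:mid}.

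The variable $Z$ has no atoms and is a convex $1$-Lipschitz function of a standard Gaussian vector. The median of a convex function of a Gaussian vector is at most its mean \citep{Kwapien}, so $\operatorname{med}Z\le a$. The Gaussian isoperimetric inequality \citep{Borell} gives $\P(Z\ge\operatorname{med}Z+t)\le\Phi(-t)$ for $t\ge0$. This proves (i).

\emph{Step 3: a variable point on the segment.}
For (ii) we let $w$ depend on $u$, in such a way that the cap in Lemma~\ref{lem:pencil} becomes exactly the set $\{|y|-|x|\ge2k\}$. Define
\[
R(w)=\frac{\sqrt{(k^2-w^2)(1-w^2)}}{w},\qquad0<w\le k.
\]
Then $R^2=k^2/w^2-1-k^2+w^2$ and $RR'=-(k^2-w^4)/w^3<0$ on $(0,k)$. Thus $R$ decreases from $\infty$ to $0$. Let $w(R)$ be its inverse, and put $j=-dw/dR>0$. The identity
\[
(k-w^2)^2-(k^2-w^2)(1-w^2)=w^2(1-k)^2
\]
shows that $Rw\le k-w^2$. Consequently
\begin{equation}\label{eq:j}
j=\frac{Rw^3}{k^2-w^4}\le\frac{w^2}{k+w^2}<\frac12,
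\qquad \frac{1+j}{1-j}\le1+\frac{2w^2}{k}.
\end{equation}

From now on, use \eqref{eq:xy} with $w=w(|u|)$. For fixed $\theta$, the map $u\mapsto x$ is the identity plus a $\frac12$-Lipschitz map. It is therefore a bi-Lipschitz bijection of $\R^d$. Its Jacobian at $u\ne0$ is
\[
\det(I-j\,\theta u^\top/R)=1-jz.
\]
With $c$ as in Lemma~\ref{lem:pencil}, we have $Rc=(k^2-w^2)/w$. Substituting $z=c$ into \eqref{eq:norms} gives $|x|=k(1-w)/w$ and $|y|=k(1+w)/w$. Since $|y|-|x|$ is strictly increasing in $z$,
\begin{equation}\label{eq:cap}
z\ge c\quad\Longleftrightarrow\quad|y|-|x|\ge2k.
\end{equation}
By \eqref{eq:norms}, the sum $(1+w)|x|^2+(1-w)|y|^2$ does not depend on $z$. Its value at $z=c$ is $2k^2(1-w^2)/w^2$. So the Cauchy--Schwarz inequality gives, for every $z$,
\[
(|x|+|y|)^2\le\Bigl(\frac1{1+w}+\frac1{1-w}\Bigr)\frac{2k^2(1-w^2)}{w^2}=\frac{4k^2}{w^2}.
\]
Together with \eqref{eq:j}, this yields
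\begin{equation}\label{eq:ratio}
\frac{1+j}{1-j}\le1+\frac{8k}{(|x|+|y|)^2}.
\end{equation}

Let $S_u$ be the set of Lemma~\ref{lem:pencil} for $u$ and $w(|u|)$. We change variables, apply the lemma, and change back using \eqref{eq:cap} and \eqref{eq:ratio}:
\begin{align*}
\mathcal I&=\int\!\!\int_{S_u}\rho(x)(1-jz)\,d\sigma\,du
\le\int(1+j)\int_{z\ge c}\rho(x)\,d\sigma\,du\\
&\le\int\!\!\int_{z\ge c}\frac{1+j}{1-j}\,\rho(x)(1-jz)\,d\sigma\,du\\
&\le\iint\Bigl(1+\frac{8k}{(|x|+|y|)^2}\Bigr)\one\{|y|-|x|\ge2k\}\,\rho(x)\,dx\,d\sigma,
\end{align*}
where $y=x+2\theta$. We have $8k=2\eps_1\ell$, and the ratio $\eps_1\ell/(|x|+|y|)^2$ is scale invariant. Integration over $\ell$ proves (ii).

\emph{Step 4: the small-noise limit.}
Here $\alpha\to0$. If $a_0>0$, then $d\to\infty$ and $\chi_d/\sqrt d\to1$ in probability. In every case, $\chi_d/\sqrt d$ and its reciprocal are tight uniformly in $d$. It follows that, in probability,
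\[
\sqrt\alpha\,\chi_d\to a_0,\qquad\frac{|\xi|}{|X|}\to0,\qquad\frac{|\xi|^2}{2\sqrt s\,|X|}\to a_0.
\]
The first limit shows that $Z\to N+a_0$ in law. The other two give
\begin{equation}\label{eq:radial}
\frac{|Y|-|X|}{\sqrt s}
=\frac{2|X|}{|X|+|Y|}\Bigl(\frac{X\cdot\xi}{\sqrt s\,|X|}+\frac{|\xi|^2}{2\sqrt s\,|X|}\Bigr)
\longrightarrow N+a_0\quad\text{in law}.
\end{equation}
Both sides of $p\le P_*\le\P(Z\ge\gamma)$ thus tend to $\Phi(a_0-\gamma)$.
\end{proof}

\begin{cor}\label{cor:error}
Let $(f,E)$ be admissible.
\begin{enumerate}
\item[(i)] For all $d\ge1$, $\gamma>0$ and $x\in E$,
\[
|f(x)-g(x,s)|\le\eps_2+(2C-\eps_2)\,\P(\chi_d\ge\gamma).
\]
No smaller function of $d,\gamma,\eps_2,C$ is a valid bound.
\item[(ii)] Let $\widetilde X=X_0+X$, with $X_0$ any random vector independent of $X$. If $\gamma\ge a$, then
\[
\E\bigl[\one_E(\widetilde X)\bigl(|f(\widetilde X)-g(\widetilde X,s)|-\eps_2\bigr)_+\bigr]\le4C\,\Phi(a-\gamma).
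\]
In particular, for $0<\nu<1$, the inequality
\[
|f(x)-g(x,s)|\le\eps_2+4C\,\Phi(a-\gamma)/\nu
\]
holds for all $x\in E$ outside a set of $\widetilde X$-probability at most $\nu$.
\end{enumerate}
\end{cor}

\begin{proof}
The bound in (i) follows from \eqref{eq:split} and the case $\tau=0$ of the theorem. For optimality, take $E=\{0\}$ and $f(0)=C$. Let $f=C-\eps_2$ on the rest of $B(0,\eps_1)$, let $f=-C$ on the rest of $D$, and let $D$ increase to $\R^d$. For (ii), inequality \eqref{eq:split} gives $(|f-g|-\eps_2)_+\le2C(q_++q_-)$. Apply Theorem~\ref{thm:main}(i) and then Markov's inequality.
\end{proof}

\begin{rem}
By part (i), any gain beyond the exact chi tail requires either exceptional points or stronger hypotheses. Part (ii) allows exceptional points. It is useful when the operating region carries a substantial share of the input distribution, and it does not certify an individual input.
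\end{rem}

\begin{rem}
Restricting to piecewise-constant models does not improve \eqref{eq:three}: the admissible models $\eps_2\lfloor m|x|/\eps_1\rfloor/m$ approach the lower bound as $m,L\to\infty$. Also, the proof of (ii) uses only a radially nonincreasing density for $X$ and a rotation-invariant density for $\xi$.
\end{rem}

Inequality \eqref{eq:split} gives $K_*\le2P_*$. This charges the full jump $2C$ to every disturbance, whereas the disturbances of the extremal model are small relative to $C$. Accounting for their size saves a further factor of order $\gamma^2$.

\begin{thm}\label{thm:mean}
Put $\kappa=\E(|N+a_0|-\gamma)_+/(2\gamma)$. In the small-noise limit,
\[
(1-r)\,\kappa\le\liminf K_*\le\limsup K_*\le\kappa,
\]
where $r=r(a_0,\gamma)\to0$ as $\gamma\to\infty$ with $a_0$ fixed.
\end{thm}

\begin{proof}
Rescale so that $s=1$ and $\eps_1=\gamma$. Then $\tau\to\infty$ and $\sqrt d/(2\tau)\to a_0$. Write $X=\tau G$ and $\xi=G'$, where $V=(G,G')$ is standard Gaussian in $\R^{2d}$.

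\emph{Upper bound.}
Put $\beta=\arctan(1/\tau)$ and $b=\frac12\log(1+\tau^{-2})$. Consider the one-parameter group
\[
\Psi_t(G,G')=e^{bt}\bigl(G\cos\beta t+G'\sin\beta t,\ -G\sin\beta t+G'\cos\beta t\bigr).
\]
With $\Pi(G,G')=\tau G$, we have $\Pi V=X$ and $\Pi\Psi_1V=Y$. Every nonzero $V$ can be written uniquely as $\Psi_t\zeta$ with $|\zeta|=1$. In these coordinates the Gaussian measure is proportional to $\omega(t)\,dt\,d\zeta$, where
\[
\omega(t)=\exp(2dbt-e^{2bt}/2).
\]
The function $\log\omega$ is concave, with derivative $b(2d-|V|^2)$. Hence $\omega^*\le W\omega$, where $W=\exp\bigl(b(|V|^2-2d)_+\bigr)$.

Let $h:\R^d\to[0,1]$ be $(1/\gamma)$-Lipschitz, and put $n=\gamma\nabla h(X)$. This vector exists almost surely and satisfies $|n|\le1$. Apply Lemma~\ref{lem:cross} to $H(t)=h(\Pi\Psi_t\zeta)$ and integrate over $\zeta$. The chain rule holds for almost every $(t,\zeta)$, so
\begin{equation}\label{eq:spiral}
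\P\bigl(h(X)=0,\ h(Y)=1\bigr)\le\frac1\gamma\,
\E\bigl[W\,(\tau b\,n\cdot G+\tau\beta\,n\cdot G'-\gamma)_+\bigr].
\end{equation}

We pass to the limit uniformly in $h$. First,
\begin{equation}\label{eq:shell}
\E(|G|-\sqrt d)^2\le\E(|G|^2-d)^2/d=2.
\end{equation}
Since $\tau b\sim1/(2\tau)$, it follows that $\tau b|G|\to a_0$ in $L^2$. Also $\tau\beta\to1$. Finally, $db^2\to0$, so $W\to1$ in probability and
\[
\E W^4\le1+\bigl(e^{-8b}/(1-8b)\bigr)^d=O(1).
\]
Thus $W\to1$ in $L^2$.

Put $c=n\cdot G/|G|\in[-1,1]$ and $\psi(m)=\E(N+m-\gamma)_+$. Given $G$, the variable $n\cdot G'$ is centered normal with variance at most $1$. By the Cauchy--Schwarz and Jensen inequalities, the right side of \eqref{eq:spiral} is at most $\gamma^{-1}\E[\one\{n\ne0\}\psi(a_0c)]+o(1)$. Bounding the convex function $\psi$ by its chord on $[-a_0,a_0]$, we obtain
\begin{equation}\label{eq:chord}
\P\bigl(h(X)=0,\ h(Y)=1\bigr)\le
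\kappa\,\P(n\ne0)+\frac{\psi(a_0)-\psi(-a_0)}{2\gamma}\,\E c+o(1).
\end{equation}
The middle term vanishes if $a_0=0$. If $a_0>0$, then $d\to\infty$, and Gaussian integration by parts gives
\[
\bigl|\E[c|G|]\bigr|=\frac\gamma\tau\bigl|\E[h(\tau G)(|G|^2-d)]\bigr|\le\frac{\gamma\sqrt{2d}}\tau.
\]
By \eqref{eq:shell}, $|\E c|\le\gamma\sqrt2/\tau+\sqrt{2/d}\to0$.

Now apply \eqref{eq:chord} to the functions $h_\lambda^\pm$ of Lemma~\ref{lem:levels}. For each $\lambda$, the two probabilities $\P(n\ne0)$ sum to at most $1$. Jensen's inequality and \eqref{eq:levels} give
\[
\E\bigl[\one_E(X)(|f(X)-g(X,s)|-\eps_2)_+\bigr]
\le\E\bigl[\one_E(X)(|f(Y)-f(X)|-\eps_2)_+\bigr]\le2C(\kappa+o(1)),
\]
uniformly over admissible pairs.

\emph{Lower bound.}
Let $L=2\gamma+1$ and $\eps_2=0$. For $v\in[0,L)$ define
\[
f_v(x)=C(-1)^{\lfloor(|x|+v)/L\rfloor},\qquad
E_v=\{x:(|x|+v)\bmod L\in[\gamma,\gamma+1]\}.
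\]
The function $f_v$ is constant on $B(x,\gamma)$ for $x\in E_v$. Its smoothing error at $x$ equals $2C\,\P(f_v(x+\xi)\ne f_v(x))$.

Choose $v$ uniformly at random. Then $(|X|+v)\bmod L$ is uniform on $[0,L)$ and independent of $T=|Y|-|X|$. If $|T|<3\gamma$, the positions in $[\gamma,\gamma+1]$ that a shift by $T$ moves into an adjacent shell have total length $\min\{1,(|T|-\gamma)_+\}$. So for some $v$,
\[
\P\bigl(X\in E_v,\ f_v(Y)\ne f_v(X)\bigr)\ge\frac1L\,\E\bigl[\min\{1,(|T|-\gamma)_+\}\one\{|T|<3\gamma\}\bigr].
\]
Restrict $f_v$ to $B(0,R)$ and $E_v$ to $B(0,R-\gamma)$, and let $R\to\infty$. This shows that the right side is a lower bound for $K_*$. By \eqref{eq:radial},
\[
\liminf K_*\ge\frac{\E(|N+a_0|-\gamma)_+-\E(|N+a_0|-\gamma-1)_+-\P(|N+a_0|\ge3\gamma)}{2\gamma+1}.
\]
Since $\E(N-t)_+\sim\phi(t)/t^2$ as $t\to\infty$, the ratio of this expression to $\kappa$ tends to $1$ as $\gamma\to\infty$.
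\end{proof}

\begin{rem}
As $\gamma\to\infty$, we have $\kappa\sim\phi(\gamma)/\gamma^3$ for $a_0=0$, and $\kappa\sim\phi(\gamma-a_0)/(2\gamma^3)$ for $a_0>0$. For fixed $d$, the fraction in \eqref{eq:old} has order $\gamma^{d-2}\phi(\gamma)$. Averaging over a wide region thus replaces the power $\gamma^{d-2}$ by $\gamma^{-3}$, and this power is optimal in every dimension.
\end{rem}

\section{Examples}

\subsection{A network with ten thousand inputs}

Let $d=10^4$, and let the input have a standard Gaussian component, so that $\tau=1$. Take the quantization step $\Delta=1/32$ and the matching variance $s=\Delta^2/12$. Then $a^2=10^4/49153$ and $a<0.452$.

Suppose that the oscillation condition holds on $E$ at radius $\eps_1=5\sqrt s$. By Theorem~\ref{thm:main}, the probability that the input lies in $E$ and the noise raises the output by more than $\eps_2$ is at most $\Phi(-4.548)<3\cdot10^{-6}$. This holds for every architecture. Estimate \eqref{eq:old} does not apply until the radius is about twenty times larger.

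\subsection{Rounding noise in networks of any depth}

A uniform quantizer of step $\Delta$ with subtractive uniform dither replaces $x$ by $x+\eta$, where $\eta$ is uniform on $[-\Delta/2,\Delta/2]^d$ \citep{LWV}. \citet{SMG} connect this noise with Gaussian smoothing by a central limit theorem for one layer. The crossing argument handles it directly, for the whole network.

\begin{thm}\label{thm:noise}
Let $(f,E)$ be admissible. For every random vector $\eta$,
\begin{equation}\label{eq:leb}
\int_E\E\bigl(|f(x+\eta)-f(x)|-\eps_2\bigr)_+dx\le2C|D|\sup_{|\theta|=1}\E\Bigl(\frac{\theta\cdot\eta}{\eps_1}-1\Bigr)_+.
\end{equation}
If $\eta$ is uniform on $[-\Delta/2,\Delta/2]^d$ and $s=\Delta^2/12$, then
\[
\frac1{|D|}\int_E\E\bigl(|f(x+\eta)-g(x,s)|-2\eps_2\bigr)_+dx\le\frac{4C}{\gamma^2}\,e^{-1-\gamma^2/2}.
\]
\end{thm}

\begin{proof}
Fix $\eta\ne0$ and a Lipschitz function $h:\R^d\to[0,1]$. Apply Lemma~\ref{lem:cross} with $\omega=1$ along each line $t\mapsto x+t\eta$. Fubini's theorem gives
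\[
\int\one\{h(x)=0,\ h(x+\eta)=1\}\,dx\le\int(\nabla h(x)\cdot\eta-1)_+\,dx.
\]
For $\eta=0$ this is trivial. Take expectations and insert the result into \eqref{eq:levels}. The gradients $\nabla h_\lambda^\pm$ have length at most $1/\eps_1$ and vanish outside disjoint subsets of $D$. This proves \eqref{eq:leb}.

For uniform noise, the inequality $\sinh t/t\le e^{t^2/6}$ gives $\E e^{\mu\theta\cdot\eta}\le e^{\mu^2s/2}$. The same bound holds for $\xi$. Using $t_+\le e^{\mu t-1}/\mu$ with $\mu=\eps_1/s$, we find that the supremum in \eqref{eq:leb} is at most $\gamma^{-2}e^{-1-\gamma^2/2}$ for either noise. Finally,
\[
\bigl(|f(x+\eta)-g(x,s)|-2\eps_2\bigr)_+
\le\bigl(|f(x+\eta)-f(x)|-\eps_2\bigr)_++\E_\xi\bigl(|f(x+\xi)-f(x)|-\eps_2\bigr)_+,
\]
and two applications of \eqref{eq:leb} complete the proof.
\end{proof}

\begin{rem}
The average here is normalized by $|D|$. The estimate is informative when $|E|/|D|$ is large compared with $\gamma^{-2}e^{-\gamma^2/2}$.
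\end{rem}

\section{Conclusion}

Under bounded local oscillation alone, the tail term in Gaussian smoothing is governed by the effective dimension $ds/(s+4\tau^2)$. It equals $d$ at a fixed point and is bounded once the spread of the evaluation point reaches the length of the noise. Theorem~\ref{thm:main} determines the worst disturbance probability within a factor $3$ throughout this range, and Theorem~\ref{thm:mean} gives the asymptotically optimal mean error.

Two questions remain open. The first is whether $P_*=p$ always holds, so that the Euclidean norm is exactly extremal. The second is to determine $K_*$ up to a constant factor when $\tau^2$ is comparable with $s$.

\end{document}
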